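\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wt}{\widetilde{W}}

\title{A Busy-Period Proof of Asymptotic Independence\\
for Multi-Task Parallel Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the limited fork-join model, jobs arrive as a Poisson process, and each
sends one task to each of $k$ servers chosen at random out of $n$. Service
times are i.i.d.\ with a finite second moment, and the load is fixed below one.
Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant proved that the
steady-state workloads of $k$ queues are asymptotically independent in total
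variation when $k=o(n^{1/4})$.

We give a short proof that never leaves steady state. Deleting the jobs that
visit more than one of the $k$ queues makes these queues independent. A deleted
task matters only until its busy period ends, so one application of Little's
law bounds the error by $O(k^3/n)$. This extends the theorem to $k=o(n^{1/3})$.
For deterministic service times, this condition is also necessary for the
workloads to be asymptotically independent in total variation.

We also give a short proof of the same authors' second theorem, that
independent task delays yield a stochastic upper bound on job delay for all
$k\le n$.
\end{abstract}

\section{Introduction}

\subsection*{The problem}
A cluster has $n$ servers, each working through its own queue in order of
arrival. Jobs arrive as a Poisson process. Each job places one task at each of
$k$ randomly chosen servers and leaves when the last of these tasks is done.
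This is the \emph{limited fork-join} model. A single queue is just an M/G/1
queue, but the delay of a job depends on the joint state of $k$ queues, and
these are dependent because they receive tasks from common jobs.

Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant \cite{WHJSS} identified
a regime in which this dependence can be ignored. Their main theorem says that
if $k=o(n^{1/4})$, then the joint steady-state distribution of $k$ workloads
approaches the product of its marginals in total variation. They also showed
that, for all $k\le n$, ignoring the dependence can only overestimate job
delay. The purpose of this paper is to prove both results more simply.

\subsection*{Motivation}
Reading a file that is split across disks and running the map phase of a
parallel computation are both jobs of this kind. Treating the task delays as
independent gives a closed formula for the distribution of job delay, and the
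two theorems justify using it. A short proof shows why the formula works. Here
it also gives an error bound with an explicit constant, valid at every system
size.

\subsection*{Our approach and what makes it simpler}
\textbf{Asymptotic regime.}
The proof in \cite{WHJSS} starts the system empty and compares it with a system
of independent queues up to a time $t$. It then shows that each system is near
its steady state at time $t$, and a further coupling corrects the arrival rate
of the independent queues. These three couplings give an error of order
\begin{equation}\label{eq:old}
\frac{tk^3}{n}+\frac{k}{t}.
\end{equation}
Balancing the two terms leads to the exponent $1/4$
\cite[Section~5.5]{WHJSS}.

No time horizon is needed. A queue forgets its past whenever it empties, so we
can delete the jobs that cause dependence from the \emph{entire} past. The
present workload of a queue changes only if one of the deleted tasks belongs to
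its \emph{current busy period}. Little's law gives the mean number of such
tasks, and this calculation for one queue is the only estimate in the proof.
There is no transient analysis, no bound on the speed of convergence to steady
state, and no parameter to optimize.

\textbf{Non-asymptotic regime.}
The obstacle to the upper bound is that a single job's choices of servers are
negatively correlated. In \cite{WHJSS} it is overcome by sampling the system at
additional Poisson times, proving a balls-and-bins inequality, and passing to
the limit in an embedded Markov chain. We instead sort the jobs by the set of
servers they pick. No routing choices then remain, and the task delays are
monotone functions of independent random variables. Such functions are
positively correlated.

\subsection*{Results}
For service times with a finite second moment and a fixed load below one, we
show that $k$ steady-state workloads are within total variation distance
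$Ck^3/n$ of independent ones, with an explicit constant $C$
(Theorem~\ref{thm:main}). This contains the main theorem of \cite{WHJSS} under
the same assumptions and widens its range to $k=o(n^{1/3})$. We also recover
the explicit asymptotics for exponential service times
(Corollary~\ref{cor:exp}) and the upper bound for all $k\le n$
(Theorem~\ref{thm:upper}). As a complement, which these proofs do not use, we
show that the range $k=o(n^{1/3})$ is exact for the workloads when service
times are deterministic (Theorem~\ref{thm:sharp}).

\subsection*{Organization of the paper}
Section~\ref{sec:related} credits earlier work, Section~\ref{sec:model} sets up
the model, and Section~\ref{sec:results} states the results. Asymptotic
independence is proved in Section~\ref{sec:asym} and the upper bound in
Section~\ref{sec:upper}. Section~\ref{sec:conclusions} concludes. The
appendices contain the lower bound for deterministic service times and a proof
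of Harris's inequality.

\section{Related Work}\label{sec:related}
The closest work is \cite{WHJSS}, which contains the only earlier proof of its
main theorem that we know of. We use none of its lemmas. Our tools are
classical, and we describe their sources below.

\textbf{Limited fork-join model.}
Rizk et al.\ \cite{RPC} bound the tail of job delay, and Lee et al.\
\cite{LSHR} bound its mean for exponential service times. Two ingredients of
our proof already appear in \cite{WHJSS}: removing tasks to make the queues
independent, and the mean length of a busy period. There the busy period bounds
the time to reach steady state, whereas here it bounds the time for which a
removed task has any effect. That paper also remarks, without proof, that finer
convergence estimates would allow $k=o(n^{1/3}/\log^m n)$ for some $m$, and it
asks whether there is a critical order of $k$.

\textbf{Asymptotic independence.}
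Bramson et al.\ \cite{BLP} and Shneer and Stolyar \cite{SS} prove steady-state
asymptotic independence for a fixed number of queues under routing that depends
on the state. Our argument relies on routing that ignores the state, so it does
not apply to their models.

\textbf{Deleting customers from a queue.}
We build the steady state from the infinite past, following Loynes
\cite{Loynes}. Removing rare customers and tracking their effect over a busy
period is a familiar idea in sensitivity analysis, notably in the phantom
method of Br\'emaud and V\'azquez-Abad \cite{BV}.

\textbf{Positive dependence.}
Bounding fork-join delay through positive correlation goes back to Nelson and
Tantawi \cite{NT} and Baccelli et al.\ \cite{BMS}. The inequality we use is due
to Harris \cite{Harris}; see also Esary et al.\ \cite{EPW}. Classifying
arrivals by the set of queues they join is standard for correlated parallel
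queues, whose dependence is studied by Xu \cite{Xu} and by Li and Xu \cite{LX}.
Correlation inequalities are also known for Poisson processes
\cite[Chapter~20]{LP} and L\'evy processes \cite{BBM}, and a remark in
\cite[Section~6]{WHJSS} suggests, without pursuing it, a route through monotone
Markov processes. Section~\ref{sec:upper} is an elementary application of these
known ideas.

\section{Model and Notation}\label{sec:model}

\begin{table}[t]
\centering
\begin{tabular}{rl}
\toprule
$n$, $k$ & number of servers, number of tasks per job\\
$\lambda$, $\rho$ & arrival rate and load of one queue\\
$G$, $1/\mu$, $g_2$ & cdf, mean and second moment of a service time\\
$W_i$, $T_i$ & steady-state workload and task delay at queue $i$\\
$\pi$, $\hat\pi$ & law of $(W_1,\dots,W_k)$, product of its marginals\\
$T$, $\hat T$ & job delay, job delay with independent task delays\\
\bottomrule
\end{tabular}
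\caption{Notation}
\label{tab:notation}
\end{table}

\textbf{Basic notation.}
Table~\ref{tab:notation} lists the main symbols. The number $k$ may depend on
$n$, and we suppress all dependence on $n$. For probability measures $\nu$ and
$\nu'$, let $\dtv(\nu,\nu')=\sup_B|\nu(B)-\nu'(B)|$. If $Y\sim\nu$ and
$Y'\sim\nu'$ are defined on the same space, then
$\dtv(\nu,\nu')\le\Pr(Y\ne Y')$.

\textbf{Limited fork-join model.}
There are $n$ first-in, first-out queues, and $1\le k\le n$. Jobs form a
Poisson process of rate $n\lambda/k$. Each job independently picks a uniformly
random set of $k$ queues and adds one task to each. Service times are i.i.d.,
independent of the arrivals and the choices, with cdf $G$, mean $1/\mu$ and
second moment $g_2<\infty$. Neither $\lambda$ nor $G$ depends on $n$, and
$\rho=\lambda/\mu<1$. Each queue on its own is thus an M/G/1 queue with arrival
rate $\lambda$.

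\emph{Steady state.}
Let jobs arrive over the whole time axis, and let $A_i[s,t]$ be the total
service time of the tasks that reach queue $i$ during $[s,t]$. The workload of
queue $i$ at time $t$ is
\begin{equation}\label{eq:loynes}
W_i(t)=\sup_{u\ge0}\bigl(A_i[t-u,t]-u\bigr),
\end{equation}
which is finite by the law of large numbers. Restricting the supremum to
$u\le v$ gives the workloads of a system started empty at time $t-v$. Letting
$v\to\infty$ shows that the $W_i(t)$ jointly have the steady-state
distribution. Write $W_i=W_i(0)$. By symmetry it is enough to study queues
$1,\dots,k$, which we call \emph{tagged}. Let $\pi$ be the law of
$(W_1,\dots,W_k)$, and let $\hat\pi$ be the law of $k$ independent copies of
$W_1$.

\emph{Job delay.}
Let $X_1,\dots,X_k$ be fresh independent service times. The task delays are
$T_i=W_i+X_i$, with common cdf $F$, and the job delay is $T=\max_{i\le k}T_i$.
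Let $\hat T$ be the maximum of $k$ independent copies of $T_1$, so that
$\Pr(\hat T\le\tau)=F(\tau)^k$.

\textbf{Textbook facts.}
We use the following facts about a single queue (see, e.g., \cite{HB}).
\begin{itemize}
\item \emph{Pollaczek--Khinchine formula.} We have
$\E[W_1]=\lambda g_2/(2(1-\rho))$ and $\Pr(W_1=0)=1-\rho$.
\item \emph{Mean busy period.} An M/G/1 queue that holds work $x$ becomes empty
after a mean time $x/(1-\rho)$.
\item \emph{PASTA.} A Poisson stream whose future is independent of the past of
the queue finds the workload in its stationary distribution.
\item \emph{Little's law.} In a stationary system where items arrive at rate
$\delta$ and stay for a mean time $b$, the mean number of items present is
$\delta b$.
\end{itemize}

\section{Main Results}\label{sec:results}
All results concern the model of Section~\ref{sec:model}. The first one implies
\cite[Theorem~4.1]{WHJSS}, which states that the two distances below vanish
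when $k=o(n^{1/4})$.

\begin{theorem}\label{thm:main}
For all $1\le k\le n$,
\begin{equation}\label{eq:main}
\sup_{\tau\ge0}\bigl|\Pr(T\le\tau)-\Pr(\hat T\le\tau)\bigr|
\le\dtv(\pi,\hat\pi)\le C\,\frac{k^3}{n},
\end{equation}
where
\[
C=\frac{2\lambda\,\E[T_1]}{1-\rho}
=\frac{2\rho}{1-\rho}+\frac{\lambda^2g_2}{(1-\rho)^2}.
\]
In particular, both distances tend to $0$ as $n\to\infty$ if $k=o(n^{1/3})$.
\end{theorem}

For exponential service times we obtain \cite[Corollary~4.2]{WHJSS} in the
wider range. Let $H_k=\sum_{j=1}^k1/j$.

\begin{corollary}\label{cor:exp}
Suppose that service times are exponential and $k=o(n^{1/3})$. Then
\[
\sup_{\tau\ge0}
\Bigl|\Pr(T\le\tau)-\bigl(1-e^{-(\mu-\lambda)\tau}\bigr)^k\Bigr|\to0.
\]
If also $k\to\infty$, then $(\mu-\lambda)T/H_k\to1$ in probability and
$(\mu-\lambda)\E[T]/H_k\to1$.
\end{corollary}

The last result is the independence upper bound of
\cite[Theorem~4.3]{WHJSS}.

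\begin{theorem}\label{thm:upper}
For all $1\le k\le n$ and all $\tau\ge0$,
\[
\Pr(T>\tau)\le\Pr(\hat T>\tau)=1-F(\tau)^k.
\]
\end{theorem}

\section{Proofs of Asymptotic Independence and Job Delay Asymptotics}
\label{sec:asym}
We delete a few tasks so that the tagged queues become independent, and show
that each workload is unlikely to change.

\textbf{Coupling.}
Call a task at a tagged queue \emph{shared} if its job also picks another
tagged queue. Let $\Wt_i$ be the workload of tagged queue $i$ at time $0$,
computed from \eqref{eq:loynes} with all shared tasks deleted. The tasks left
at queue $i$ come from the jobs whose only tagged queue is $i$. These $k$
classes of jobs are disjoint, so they form independent Poisson streams, and by
symmetry their rates are equal. Hence $\Wt_1,\dots,\Wt_k$ are i.i.d. Let
$\widetilde\pi$ be their joint law.

\begin{lemma}\label{lem:busy}
$\displaystyle\Pr(W_1\ne\Wt_1)\le
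\frac{\lambda k^2}{n}\cdot\frac{\E[T_1]}{1-\rho}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main} Given the Lemma}
\begin{proof}
Let $\varepsilon=\Pr(W_1\ne\Wt_1)$. A union bound over the tagged queues gives
$\dtv(\pi,\widetilde\pi)\le k\varepsilon$. Now take $k$ independent copies of
the pair $(W_1,\Wt_1)$. Their first coordinates have law $\hat\pi$ and their
second coordinates have law $\widetilde\pi$, so the same union bound gives
$\dtv(\hat\pi,\widetilde\pi)\le k\varepsilon$. Therefore
\[
\dtv(\pi,\hat\pi)\le2k\varepsilon\le Ck^3/n.
\]
Finally, $\Pr(T\le\tau)$ and $\Pr(\hat T\le\tau)$ are the integrals of the
$[0,1]$-valued function $\prod_{i=1}^kG(\tau-w_i)$ against $\pi$ and $\hat\pi$.
They thus differ by at most $\dtv(\pi,\hat\pi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:busy}}
\begin{proof}
A job that picks queue $1$ picks any given other queue with probability
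$(k-1)/(n-1)\le k/n$. So shared tasks reach queue $1$ as a Poisson stream of
rate $\delta\le\lambda k^2/n$.

Call such a task \emph{active} from its arrival until queue $1$ is next empty
in the original system. Let $N$ be the number of active tasks at time $0$.
Deleting tasks cannot increase the workload, so whenever the original queue is
empty, the queue with deletions is empty too. From then on the two agree until
a shared task arrives. Hence $W_1\ne\Wt_1$ implies $N\ge1$.

By PASTA, the workload just after a shared task arrives is distributed as
$W_1+X_1=T_1$. Later arrivals are independent of this workload, so the task
stays active for a mean time $\E[T_1]/(1-\rho)$. Little's law, applied to the
active tasks, gives
\[
\Pr(W_1\ne\Wt_1)\le\E[N]=\delta\,\frac{\E[T_1]}{1-\rho}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem.

\subsection{Proof of Corollary~\ref{cor:exp}}
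\begin{proof}
The deduction follows the outline in \cite{WHJSS}. The delay in an M/M/1 queue
is exponential with rate $\mu-\lambda$, so the first claim is a case of
\eqref{eq:main}. By memorylessness, $(\mu-\lambda)\hat T$ is a sum of
independent exponential variables with rates $1,\dots,k$. It has mean $H_k$ and
variance less than $2$, so $(\mu-\lambda)\hat T/H_k\to1$ in probability as
$k\to\infty$. By \eqref{eq:main}, the same holds for $T$. Fatou's lemma now
gives $\liminf(\mu-\lambda)\E[T]/H_k\ge1$, and Theorem~\ref{thm:upper} gives
$(\mu-\lambda)\E[T]\le H_k$.
\end{proof}

\subsection{Explaining $o(n^{1/3})$}
There are about $k^2/2$ pairs of tagged queues, and each pair receives common
jobs at a rate of order $k/n$. Each such job is remembered for a time of
constant mean. This accounts for the order $k^3/n$.

With deterministic service times, these jobs leave a visible trace. A job that
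finds two queues empty gives them exactly the same positive workload, which has
probability zero for independent queues. Appendix~\ref{app:sharp} turns this
observation into a matching lower bound on $\dtv(\pi,\hat\pi)$.

\section{Non-Asymptotic Regime: Proof of the Upper Bound}\label{sec:upper}
We use one classical inequality. Its short proof is recalled in
Appendix~\ref{app:harris}.

\begin{lemma}[Harris's inequality \cite{Harris,EPW}]\label{lem:harris}
Let $f$ and $g$ be bounded measurable functions of countably many independent
real random variables. If both are nonincreasing in every variable, then
$\E[fg]\ge\E[f]\,\E[g]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each set $S$ of $k$ queues, the jobs that pick exactly $S$ form a Poisson
stream, and these streams are independent. Going backward from time $0$, let
$U_{S,1},U_{S,2},\dots$ be the gaps in stream $S$, so that its $j$th most
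recent job has age $U_{S,1}+\dots+U_{S,j}$. Let $X_{S,j,i}$ be the service time
of that job's task at queue $i\in S$. By \eqref{eq:loynes},
\begin{equation}\label{eq:monotone}
W_i=\sup_{u\ge0}\Bigl(\sum_{S\ni i}\sum_{j\ge1}
X_{S,j,i}\,\ind\{U_{S,1}+\dots+U_{S,j}\le u\}-u\Bigr).
\end{equation}
So every $T_i=W_i+X_i$ is a nondecreasing function of one family of independent
variables, namely all the service times and all the negated gaps $-U_{S,j}$.
The indicators $\ind\{T_i\le\tau\}$ and their products are then nonincreasing.
Applying Lemma~\ref{lem:harris} $k-1$ times gives
\[
\Pr(T\le\tau)=\E\Bigl[\prod_{i=1}^k\ind\{T_i\le\tau\}\Bigr]
\ge\prod_{i=1}^k\Pr(T_i\le\tau)=F(\tau)^k.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}
Asymptotic independence in the limited fork-join model reduces to counting the
shared tasks in the current busy period of one M/G/1 queue. For service times
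with a finite second moment, this count gives an error of at most $Ck^3/n$. The
independence upper bound follows from the same formula for the steady-state
workloads, once the jobs are sorted by the servers they pick.

For deterministic service times, $n^{1/3}$ is the critical order of $k$ for
independence of the workloads in total variation, which answers the question in
\cite{WHJSS} for that case. We do not determine the critical order for other
service distributions, or for the convergence of job delay alone. Either may be
larger.

\appendix
\section{A Matching Lower Bound for Deterministic Service Times}
\label{app:sharp}

\begin{theorem}\label{thm:sharp}
Suppose that service times are deterministic, and let
$a=\rho(1-\rho)^2e^{-2\rho}$. For all $2\le k\le n$,
\[
\dtv(\pi,\hat\pi)\ge\frac{a^2}{10}\min\Bigl\{1,\frac{k^3}{n}\Bigr\}.
\]
Hence, for these service times, $\dtv(\pi,\hat\pi)\to0$ if and only if
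$k=o(n^{1/3})$.
\end{theorem}

\begin{proof}
Take the service time as the unit of time, so that $\lambda=\rho$. Let $D$ be
the set of vectors in which some two coordinates are equal and positive. By
\eqref{eq:loynes}, a positive value of $W_1$ equals, for some $j$, the number
$j$ minus the age of the $j$th most recent task at queue $1$. Each of these
ages has a density, so $W_1$ has no positive atom. Thus $\hat\pi(D)=0$, and it
suffices to bound $\pi(D)$ from below. We use the second moment method.

For a pair $I$ of tagged queues, let $E_I$ be the following event: both queues
are empty at time $-1$, exactly one job arriving in $(-1,0]$ picks a queue of
$I$, and that job picks both. On $E_I$ the two workloads at time $0$ are equal
and positive. So $\pi(D)\ge\Pr(Z>0)$, where $Z=\sum_I\ind_{E_I}$.

\emph{First moment.}
Let $p=(k-1)/(n-1)$. By \eqref{eq:monotone}, Lemma~\ref{lem:harris} and
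stationarity, both queues of $I$ are empty at time $-1$ with probability at
least $(1-\rho)^2$. Later arrivals are independent of this event. Jobs that
pick both queues arrive at rate $\rho p$, and jobs that pick exactly one arrive
at rate $2\rho(1-p)$. Hence
\[
\Pr(E_I)\ge(1-\rho)^2\,\rho p\,e^{-\rho p}\,e^{-2\rho(1-p)}\ge ap,
\qquad
m:=\E[Z]\ge\binom k2ap\ge\frac{ak^3}{8n}.
\]

\emph{Second moment.}
Let $I\ne J$. On $E_I\cap E_J$, either one job in $(-1,0]$ picks all of
$I\cup J$, or one job in $(-1,0]$ picks both queues of $I$ and a different one
picks both queues of $J$. Since $|I\cup J|\ge3$, the mean number of jobs of the
first kind is at most $\rho p^2$. Since arrivals are Poisson, the mean number
of ordered pairs of jobs of the second kind is $(\rho p)^2$. Therefore
\[
\Pr(E_I\cap E_J)\le2p^2\le\frac{2}{a^2}\Pr(E_I)\Pr(E_J),
\]
and $\E[Z^2]\le m+2m^2/a^2$. By the Cauchy--Schwarz inequality and $a\le1$,
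\[
\Pr(Z>0)\ge\frac{m^2}{\E[Z^2]}
\ge\Bigl(\frac{8n}{ak^3}+\frac{2}{a^2}\Bigr)^{-1}
\ge\frac{a^2}{10}\min\Bigl\{1,\frac{k^3}{n}\Bigr\}.
\]
The last claim follows by combining this bound with Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of Harris's Inequality}\label{app:harris}
We include the standard argument for completeness.

\begin{proof}[Proof of Lemma~\ref{lem:harris}]
List the variables as $\xi_1,\xi_2,\dots$, and obtain $f_m$ and $g_m$ from $f$
and $g$ by integrating out all variables after the $m$th. Let $f'_m$ and $g'_m$
be their values when $\xi_m$ is replaced by one independent copy $\xi'_m$. Both
$f_m$ and $g_m$ are nonincreasing in $\xi_m$, so
$(f_m-f'_m)(g_m-g'_m)\ge0$. Taking expectations gives
$\E[f_mg_m]\ge\E[f_{m-1}g_{m-1}]$. Hence
$\E[f_mg_m]\ge f_0g_0=\E[f]\,\E[g]$ for every $m$. The bounded martingales
$f_m$ and $g_m$ converge almost surely to $f$ and $g$, and letting $m\to\infty$
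finishes the proof.
\end{proof}

\end{document}
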